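# A Condition-Free Cutting Plane Method for Lyapunov-Type Semidefinite Feasibility with Relative Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stability problems ask for an $m\times m$ matrix $Y\succ0$ with $\Phi(Y)\preceq Y$ for all $\Phi$ in a bounded, possibly infinite, family of positive linear maps. We give a cutting plane method that either satisfies these inequalities up to a factor $1+\epsilon$ or correctly reports that the exact system is infeasible. It needs no outer ball, inner ball or bound on the data. With exact real arithmetic and an oracle that returns a most violated inequality up to a factor of two, it makes $O(m^3\ln(m/\epsilon))$ calls. For $k$ explicitly given maps the same task is solved in strongly polynomial time, with $\mathrm{poly}(k,m,\ln(1/\epsilon))$ arithmetic operations. This covers common quadratic Lyapunov functions in discrete time, and in continuous time when the slack is measured against the spectral radii of the shifted matrices. No such bound holds for an ordinary separation oracle. There the deterministic complexity is $\Theta(m^3\ln(K/\epsilon))$ for $\epsilon\le(4m)^{-8}$, where $K\ge36$ is a given bound on the violation at $Y=I$.

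**Keywords:** Cutting plane methods, Lyapunov inequalities, strongly polynomial algorithms.

**AMS subject classification:** 90C22, 90C60, 93D30

## 1 Introduction

### 1.1 Motivation

Write $\mathcal S^m$ for the real symmetric matrices of order $m$. A linear map $\Phi:\mathcal S^m\to\mathcal S^m$ is *positive* if it preserves positive semidefiniteness. For a family $\mathcal F$ of such maps we study the system

$$\Phi(Y)\preceq Y\quad(\Phi\in\mathcal F),\qquad Y\succ0. \tag{1.1}$$

The maps $\Phi(Y)=X^TYX$ give common quadratic Lyapunov functions in discrete time. Sums of such maps give mean-square stability under multiplicative noise [7]. Coupled inequalities $\sum_jX_j^TY_jX_j+B\preceq Y_i$ and budget constraints $\operatorname{tr}(CY_j)\le1$, with $B,C\succeq0$, also fit: one places the unknowns and a homogenizing scalar along the diagonal of $Y$. A Cayley transform brings in the continuous-time system

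$$X_i^TY+YX_i\preceq\lambda Y\quad(i=1,\dots,k),\qquad Y\succeq I. \tag{1.2}$$

Sun, Toh and Zhao [19] used (1.2) to motivate their analytic center method for semidefinite feasibility, and stressed that cutting planes can handle infinitely many constraints. Their bound is $O^*(m^3/\rho^2)$ cuts, where $\rho$ is the radius of a ball in the feasible set after that set has been scaled into $\{0\preceq Y\preceq I\}$. A Lyapunov system supplies no such radius. A change of state coordinates leaves the stability question untouched but can make $\rho$ arbitrarily small. Even for matrices of norm at most 6, $\rho$ can be exponentially small in $m$ (Section 5).

The volumetric method [20] reduces the dependence on $\rho$ to a logarithm but does not remove it. The polynomial time theorems for semidefinite programming likewise assume inner and outer balls [10, 13]. Methods specific to Lyapunov inequalities rely on convex programming [4, 7] or on gradient steps [15]. Algebraic methods [18] need no balls, but their cost is exponential in the dimension. Every bound we know for (1.1) or (1.2) that is polynomial in $m$ involves a radius, a condition number or the bit length of the data.

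We show that all of these can be dispensed with. Our task is to find $Y\succ0$ with $\Phi(Y)\preceq(1+\epsilon)Y$ for all $\Phi\in\mathcal F$, or else to report correctly that (1.1) has no solution.

* For any bounded family, $O(m^3\ln(m/\epsilon))$ calls to an oracle returning a nearly most violated inequality suffice, in exact real arithmetic (Theorem 5.1).
* With an ordinary separation oracle, deterministic methods need $\Theta(m^3\ln(K/\epsilon))$ calls when $\epsilon\le(4m)^{-8}$ and $K\ge36$ is a given bound on the violation at $I$ (Theorems 3.2 and 5.2).
* For $k$ listed maps, $\mathrm{poly}(k,m,\ln(1/\epsilon))$ rational operations and comparisons suffice, and rational data lead only to numbers of polynomial length (Theorem 6.2).
* For (1.2) with additive slack $\delta$ in $\lambda$, the data enter the operation count only through $\ln(2+r/\delta)$, where $r$ is the largest spectral radius of the matrices $X_i-\lambda I/2$ (Corollary 6.3).

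For scalar inequalities $cy_j\le y_i$, system (1.1) is a shortest path problem, and the Bellman–Ford method takes $m-1$ rounds whatever the weights are. The core of our method is a matrix version of this fact. After $m-1$ rounds, each made of $m(m-1)$ oracle calls, the violation in a feasible system is bounded in terms of $m$ alone.

The closest results we know are the strongly polynomial approximation algorithms for matrix scaling [16], Forster transforms [11] and frame scaling [9]. These concern finite lists of numbers or vectors, whereas we treat matrix inequalities that may be given implicitly.

Several of our tools have precedents.

* Shrinking large multiplicative gaps in a scaling is used in [9], and a related regularization appears in [11]. Rescaling along an invariant flag is standard for the joint spectral radius [12], with constants that depend on the family.
* Our probing procedure builds a basis in the manner of [2] and of barycentric spanners [1].
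* Lemma 4.2 is in the spirit of Bochi's inequalities [5, 8].
* Lemma 4.4 uses a determinant argument familiar from ellipsoidal rounding [14].
* The observation behind Lemma 6.1, that summing $k$ maps loses only a factor $k$, comes from [3].

### 1.2 Notations and Assumptions

Throughout, $m\ge2$, $n=m(m+1)/2$ and $0<\epsilon\le1$. We use $A\bullet B=\operatorname{tr}(A^TB)$, the spectral norm $\|\cdot\|_2$, the Frobenius norm $\|\cdot\|_F$ and the Euclidean vector norm $\|\cdot\|$. Balls are Frobenius balls. Eigenvalues $\lambda_j$ are listed in decreasing order, and $e_j$ is a coordinate vector. For $Y\succ0$ and $\eta\ge0$ put

$$\nu_\Phi(Y)=\min\{t:\Phi(Y)\preceq tY\},\qquad \nu(Y)=\sup_{\Phi\in\mathcal F}\nu_\Phi(Y),\qquad \Gamma_\eta=\{Y\succ0:\nu(Y)\le1+\eta\}.$$

We call $\nu(Y)$ the *violation* at $Y$. Each $\Gamma_\eta$ is a convex cone.

**Problem (P).** Find a point of $\Gamma_\epsilon$, or report correctly that $\Gamma_0=\emptyset$.

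If $\epsilon<1$ and some $Y$ has $\nu(Y)\le1-\epsilon$, then solving (P) for the maps $\Phi/(1-\epsilon)$ gives a strict solution of (1.1).

Our assumptions are these.

**A1:** $\mathcal F$ is a nonempty bounded set of positive maps. No bound is given to the method.

**A2:** Given $Y\succ0$, an oracle either confirms $Y\in\Gamma_\epsilon$ or returns the coefficients of some $\Phi\in\mathcal F$ with $\nu_\Phi(Y)>1+\epsilon$ and $\nu_\Phi(Y)\ge\nu(Y)/2$.

A *separation oracle* for a convex set is the weaker oracle of [19]. At $\hat Y$ it confirms membership or returns any $A\ne0$ such that $A\bullet Y\le A\bullet\hat Y$ on the set.

We use three elementary facts.

**F1:** For invertible $R$, the map $\tilde\Phi(W)=R^{-1}\Phi(RWR^T)R^{-T}$ is positive, and $\nu_{\tilde\Phi}(W)=\nu_\Phi(RWR^T)$. Thus any $Y\succ0$ can be made the identity by a change of coordinates.

**F2:** If $\Theta$ is positive and $\Theta(Y)\preceq rY$ for some $Y\succ0$, then $\Theta$ has spectral radius at most $r$. Indeed, $-cY\preceq W\preceq cY$ implies $-cr^jY\preceq\Theta^j(W)\preceq cr^jY$.

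**F3:** If $Y\in\Gamma_{\epsilon/2}$, $Y\succeq I$ and $\|\Delta\|_2\le\epsilon/10$, then $Y+\Delta\in\Gamma_\epsilon$. Indeed,
$$\nu(Y+\Delta)\le(1+\epsilon/2)\frac{1+\epsilon/10}{1-\epsilon/10}\le1+\epsilon .$$

Section 2 states the method. Section 3 shows that a point of moderate violation provides inner and outer balls, and Section 4 shows how such a point is reached. Section 5 contains the upper and lower bounds on oracle calls. Section 6 treats finite systems.

## 2 A cutting plane method without a bounding set

We begin with a subroutine that bounds all the matrices $\Phi(uu^T)$, $\Phi\in\mathcal F$, at once. It uses parameters $\omega>0$ and $\tau\ge1$, which are set below, and the auxiliary positive map

$$\Phi_0(Y)=Y+\omega(\operatorname{tr}Y)I .$$

**The probing procedure.** The input is a unit vector $u$. Put $b_0=u$. For $j=1,\dots,m-1$, choose a unit vector $v_j$ orthogonal to $b_0,\dots,b_{j-1}$ and call the oracle at

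$$I+(\tau-1)uu^T+(\tau^{-1}-1)v_jv_j^T. \tag{2.1}$$

Let $\Phi_j$ be the answer and put $q_j=v_j^T\Phi_j(uu^T)v_j$. Set

$$b_j=\begin{cases}\Phi_j(uu^T)v_j/\sqrt{q_j}&\text{if }q_j\ge\omega,\\ \sqrt\omega\,v_j&\text{otherwise.}\end{cases}$$

The output is $P(u)=\sum_{j=0}^{m-1}\Phi_j(uu^T)$.

The following constants depend only on $m$:

$$\beta=m^29^m,\qquad B_0=(11m)^4,\qquad B_1=[(n^2+1)\beta]^{2m}\,[33(2n^2+3)^n]^{mn}.$$

For $K\ge1$ we also define

$$\kappa(K,\epsilon)=(36m^2K/\epsilon^2)^{2m},\qquad \Omega(K,\epsilon)=\{Y: I\preceq Y\preceq3\kappa(K,\epsilon)I\}.$$

**The method.** Whenever the oracle confirms a point, return that point and stop.

**Step 0.** Call the oracle at $Y_0=I$ and obtain $\Phi$. Set
$$K=2\operatorname{tr}\Phi(I),\qquad \omega=m^{-1}(9m^2K)^{-2m},\qquad \tau=6mK/\omega .$$

**Step 1.** For $t=0,\dots,m-2$, use a Cholesky factorization to write $Y_t=\sum_{a=1}^m\alpha_au_au_a^T$ with $\alpha_a>0$ and $\|u_a\|=1$. Set $Y_{t+1}=\sum_a\alpha_aP(u_a)$.

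**Step 2.** Set $Y=Y_{m-1}$ and $B=B_1$. While $B>B_0$, call the oracle at $Y$ and obtain $\Phi$. If $\Phi(Y)\preceq\frac12\sqrt B\,Y$, replace $B$ by $\sqrt B$. Otherwise replace $Y$ by $Y+\Phi(Y)/(2m)$. If $Y$ is replaced more than $16m^2$ times for one value of $B$, report $\Gamma_0=\emptyset$ and stop.

**Step 3.** Change coordinates so that $Y=I$. Run the volumetric cutting plane method on $\Gamma_\epsilon\cap\Omega(B_0,\epsilon)$. If it shows that this set contains no ball of radius $\epsilon/10$, report $\Gamma_0=\emptyset$.

**Remarks.** By A2, the number $K$ in Step 0 is at least $\max\{1,\nu(I)\}$. It affects the points at which Step 1 calls the oracle, but not the number of calls. The oracle is only called at positive definite matrices.

## 3 Existence of a well-conditioned approximate solution

The exact solutions of (1.1) may be arbitrarily ill-conditioned. The first lemma shows that a little slack buys a uniform bound.

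**Lemma 3.1** *Let $K\ge1$, $\nu(I)\le K$, $\Gamma_0\neq\emptyset$ and $0<\eta\le1$. Then some $Y\in\Gamma_\eta$ satisfies*
$$I\preceq Y\preceq(9m^2K/\eta^2)^{2m}I.$$

**Proof.** Put $\theta=9m^2K/\eta^2$. After an orthogonal change of coordinates, $\Gamma_0$ contains $\operatorname{diag}(y)$ with $y_1\ge\dots\ge y_m>0$. Call $j<m$ a *break* if $y_j/y_{j+1}>\theta^2$. The breaks divide the indices into consecutive groups. Define $z$ by $z_m=1$ and

$$z_j/z_{j+1}=\begin{cases}\theta&\text{if $j$ is a break,}\\ y_j/y_{j+1}&\text{otherwise.}\end{cases}$$

Then $Y=\operatorname{diag}(z)$ satisfies $I\preceq Y\preceq\theta^{2m}I$.

Fix $\Phi\in\mathcal F$ and let $g_{jl}=\Phi(e_je_j^T)^{1/2}e_l$. For a positive vector $d$, let $G(d)$ be the $m^2\times m$ matrix whose $(j,l)$ block is the vector $\sqrt{d_j/d_l}\,g_{jl}$. With $D=\operatorname{diag}(d)$ we have

$$G(d)^TG(d)=D^{-1/2}\Phi(D)D^{-1/2},\qquad\text{so}\qquad\|G(d)\|_2^2=\nu_\Phi(D).$$

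The choices $D=I$ and $d=y$ give

$$\|g_{jl}\|^2\le K,\qquad (y_j/y_l)\|g_{jl}\|^2\le1. \tag{3.1}$$

Write $G(z)=G'+G''$, where $G'$ keeps the blocks with $j$ and $l$ in the same group. Then $G'$ is a direct sum of submatrices of $G(y)$, so $\|G'\|_2\le1$.

If $j$ is in a later group than $l$, then $z_j/z_l\le1/\theta$. If it is in an earlier group, then $z_j/z_l\le y_j/(\theta y_l)$. By (3.1), every block of $G''$ has squared length at most $K/\theta$. Hence $\|G''\|_2\le m\sqrt{K/\theta}=\eta/3$, and $\nu_\Phi(Y)\le(1+\eta/3)^2\le1+\eta$. □

We use Vaidya's theorem [20] in the following form. Suppose a convex subset of a known ball of radius $R$ in $\mathbb R^n$ is given by a separation oracle, and let $0<\rho\le R$. The volumetric method finds a point of the set or shows that the set contains no ball of radius $\rho$. It uses $O(n\ln(2nR/\rho))$ calls, and a number of operations polynomial in $n$ and $\ln(2R/\rho)$.

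**Theorem 3.2** *Given $K\ge\max\{1,\nu(I)\}$, the volumetric method applied to $\Gamma_\epsilon\cap\Omega(K,\epsilon)$ with $\rho=\epsilon/10$ solves (P) in $O(m^3\ln(mK/\epsilon))$ calls. The oracle may be a separation oracle for $\Gamma_\epsilon$ or the oracle of A2.*

**Proof.** Suppose $\Gamma_0\ne\emptyset$, and take $Y$ from Lemma 3.1 with $\eta=\epsilon/2$. By F3, the ball of radius $\epsilon/10$ about $2Y$ lies in $\Gamma_\epsilon\cap\Omega(K,\epsilon)$. So the absence of such a ball proves $\Gamma_0=\emptyset$. We may take $R=3\sqrt m\,\kappa(K,\epsilon)$, and then $\ln(R/\rho)=O(m\ln(mK/\epsilon))$.

If a symmetric matrix $M$ is not positive semidefinite, symmetric Gaussian elimination finds $v$ with $v^TMv<0$. This supplies a cut at any trial point outside $\Omega(K,\epsilon)$. It also turns a map returned under A2 into a violated cut $v^T\Phi(Y)v\le(1+\epsilon)v^TYv$. □

## 4 Construction of a starting point with bounded violation

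Throughout this section we assume that $\Gamma_0\ne\emptyset$ and that the oracle confirms no point during Steps 0–2. We show that Step 2 then ends with $\nu(Y)\le B_0$.

Let $K$, $\omega$ and $\tau$ be as in Step 0. Lemma 3.1 with $\eta=1$ gives a matrix $Y_*$ with

$$I\preceq Y_*\preceq(m\omega)^{-1}I,\qquad \Phi(Y_*)\preceq2Y_*\quad(\Phi\in\mathcal F\cup\{\Phi_0\}). \tag{4.1}$$

For $\Phi_0$, the last inequality follows from $\omega\operatorname{tr}Y_*\le1$.

**Lemma 4.1** *For every unit vector $u$ and every $\Phi\in\mathcal F\cup\{\Phi_0\}$, we have $\Phi(uu^T)\preceq\beta P(u)$.*

**Proof.** The case $\Phi=\Phi_0$ is immediate. Let $Y$ be the matrix (2.1). Then

$$\tau uu^T\preceq Y\preceq I+\tau uu^T,\qquad Y^{-1}\preceq I+\tau v_jv_j^T,\qquad v_j^TYv_j=1/\tau.$$

Therefore every $\Phi\in\mathcal F$ satisfies

$$\tau^2v_j^T\Phi(uu^T)v_j\le\nu_\Phi(Y)\le Y^{-1}\bullet\Phi(Y)\le\tau^2v_j^T\Phi(uu^T)v_j+3mK\tau .$$

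Since $\nu_\Phi(Y)\le2\nu_{\Phi_j}(Y)$ and $6mK/\tau=\omega$, we obtain

$$v_j^T\Phi(uu^T)v_j\le2q_j+\omega\qquad(\Phi\in\mathcal F). \tag{4.2}$$

Let $\mathcal W$ consist of the vectors $w$ such that either $\|w\|^2\le\omega$, or $ww^T\preceq\Phi(uu^T)$ for some $\Phi\in\mathcal F$. If $q_j\ge\omega$, the Cauchy–Schwarz inequality gives $b_jb_j^T\preceq\Phi_j(uu^T)$. Thus $b_1,\dots,b_{m-1}\in\mathcal W$. Also $(v_j^Tb_j)^2=\max\{q_j,\omega\}>0$, so $b_0,\dots,b_{m-1}$ is a basis. By (4.2),

$$|v_j^Tw|\le2|v_j^Tb_j|\qquad(w\in\mathcal W,\ 1\le j\le m-1). \tag{4.3}$$

Expand $w\in\mathcal W$ as $\sum_{l=0}^{m-1}c_lb_l$. Multiply by $v_j^T$, and apply (4.3) to $w$ and to each $b_l$ with $l>j$. This gives $|c_j|\le2(1+\sum_{l>j}|c_l|)$ for $j\ge1$. Hence

$$1+\sum_{l\ge1}|c_l|\le3^{m-1}.$$

The probes do not measure $c_0$, so we bound it by using feasibility. Let $|w|_*=(w^TY_*^{-1}w)^{1/2}$. Then $ww^T\preceq tY_*$ holds exactly when $|w|_*^2\le t$. By (4.1):

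* if $ww^T\preceq\Phi(uu^T)$, then $ww^T\preceq|u|_*^2\,\Phi(Y_*)\preceq2|u|_*^2\,Y_*$;
* if $\|w\|^2\le\omega$, then $|w|_*^2\le\omega\le|u|_*^2$.

So $|w|_*\le2|u|_*$ on $\mathcal W$. From $c_0u=w-\sum_{l\ge1}c_lb_l$ we get $|c_0|\le2\cdot3^{m-1}$, and thus $\sum_l|c_l|\le3^m$. It follows that

$$ww^T\preceq9^m\sum_lb_lb_l^T\preceq9^m\Big(uu^T+\sum_{l\ge1}\big(\Phi_l(uu^T)+\omega I\big)\Big)\preceq m9^mP(u).$$

Finally, each $\Phi(uu^T)$ with $\Phi\in\mathcal F$ is a sum of $m$ matrices $ww^T$ with $w\in\mathcal W$. □

The next lemma replaces the fact that a shortest path has at most $m-1$ arcs. Its bound depends on the spectral radius of the map and not on its norm.

**Lemma 4.2** *Let $\Theta$ be a linear map on $\mathcal S^m$ with spectral radius at most $r$, and suppose $\Theta(Y)\succeq Y$ for all $Y\succeq0$. Put $Q_t=\Theta^t(I)$ and $C=(1+r)^n$. Then*
$$Q_m\preceq(33C)^{mn}Q_{m-1}.$$

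**Proof.** The map $\Theta$ is positive, and $0\prec Q_0\preceq Q_1\preceq\cdots$. The Cayley–Hamilton theorem gives $\Theta^n=\sum_{j<n}a_j\Theta^j$ with $\sum_j|a_j|\le C$. Applying this to $Q_1$ yields $Q_{n+1}\preceq CQ_n$.

Change coordinates so that $Q_n=I$, keeping the same names for the transformed objects. Then

$$\Theta(I)\preceq CI,\qquad \Theta^n(Q_0)=I,\qquad Q_t\preceq I\quad(t\le n).$$

Put $\mu_t=\lambda_{t+1}(Q_t)$ for $0\le t\le m-1$. From $Q_0\preceq\mu_0I$ we get $\mu_0\ge C^{-n}$. We claim that

$$\mu_t\ge(33C)^{-n}\mu_{t-1}\qquad(1\le t\le m-1). \tag{4.4}$$

This suffices, because $\mu_{m-1}$ is the least eigenvalue of $Q_{m-1}$ and $Q_m\preceq I$.

Write $a=\mu_{t-1}\le1$, $b=\mu_t$ and $\delta=b/a$. We may assume $\delta\le1/4$. Let $\Pi$ be the orthogonal projector onto the span of $t$ leading eigenvectors of $Q_t$, and let $\Pi'=I-\Pi$. Then

$$\Pi'Q_{t-1}\Pi'\preceq\Pi'Q_t\Pi'\preceq bI.$$

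So the $t$th singular value of $\Pi Q_{t-1}^{1/2}$ is at least $\sqrt a-\sqrt b\ge\sqrt a/2$. Since $\Pi$ has rank $t$,

$$\tfrac a4\Pi\preceq\Pi Q_{t-1}\Pi\preceq2Q_{t-1}+2\Pi'Q_{t-1}\Pi'\preceq2(Q_{t-1}+bI).$$

Applying $\Theta$ gives $\Theta(\Pi)\preceq(8/a)(Q_t+bCI)$, whence $\Pi'\Theta(\Pi)\Pi'\preceq16C\delta I$. We also have $\Pi\Theta(\Pi)\Pi\preceq C\Pi$. Therefore

$$\Theta(\Pi)\preceq2\Pi\Theta(\Pi)\Pi+2\Pi'\Theta(\Pi)\Pi'\preceq2C\Pi+32C\delta I .$$

The matrix $W=\Pi+\delta I$ thus satisfies $\Theta(W)\preceq33CW$. Moreover $Q_0\preceq Q_t\preceq\Pi+bI\preceq W$. Hence $I=\Theta^n(Q_0)\preceq(33C)^nW$. As $t<m$, the least eigenvalue of $W$ is $\delta$. This proves (4.4). □

**Theorem 4.3** *Step 1 ends with $\nu(Y_{m-1})\le B_1$.*

**Proof.** Let $\mathcal H$ be the closed convex hull of $\mathcal F\cup\{\Phi_0\}$. It is a compact set of positive maps, of dimension at most $n^2$. Let $\Psi$ be its centroid within its affine hull.

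The Minkowski–Radon theorem [6] says that a $d$-dimensional convex body with centroid at the origin contains its own multiple by $-1/d$. Hence $\Psi+(\Psi-\Phi)/n^2\in\mathcal H$ for all $\Phi\in\mathcal H$. Putting $\Theta=(n^2+1)\Psi$, we conclude that

$$\Phi(Y)\preceq\Theta(Y)\qquad(\Phi\in\mathcal H,\ Y\succeq0). \tag{4.5}$$

In particular $\Theta(Y)\succeq\Phi_0(Y)\succeq Y$ for $Y\succeq0$. By (4.1) and F2, the spectral radius of $\Theta$ is at most $2n^2+2$. So Lemma 4.2 applies to $\Theta$.

By (4.5), $P(u)\preceq m\Theta(uu^T)$. By Lemma 4.1, $\Theta(uu^T)\preceq cP(u)$, where $c=(n^2+1)\beta\ge m$. Summing over the decomposition of $Y_t$ gives

$$c^{-1}\Theta(Y_t)\preceq Y_{t+1}\preceq c\,\Theta(Y_t).$$

By induction, $c^{-t}Q_t\preceq Y_t\preceq c^tQ_t$, where $Q_t=\Theta^t(I)$. For every $\Phi\in\mathcal F$ we now have

$$\Phi(Y_{m-1})\preceq\Theta(Y_{m-1})\preceq c^{m-1}Q_m\preceq c^{m-1}[33(2n^2+3)^n]^{mn}Q_{m-1}\preceq B_1Y_{m-1}.\qquad\square$$

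The bound $B_1$ is large, but $\ln\ln B_1=O(\ln m)$. Step 2 exploits this.

**Lemma 4.4** *Step 2 does not report infeasibility, and it ends with $\nu(Y)\le B_0$.*

**Proof.** Whenever $B$ receives a value, $\nu(Y)\le B$. This holds initially by Theorem 4.3, and afterwards by A2.

Consider such a moment with $B>B_0$, and choose coordinates in which $Y=I$. Lemma 3.1 gives $Z$ with $\nu(Z)\le2$ and

$$I\preceq Z\preceq(9m^2B)^{2m}I\preceq B^{4m}I.$$

Suppose $Y$ is replaced $N$ times for this value of $B$. If $Y\preceq sZ$, then $Y+\Phi(Y)/(2m)\preceq s(1+1/m)Z$. So after the $N$ replacements, $\det Y\le e^NB^{4m^2}$.

On the other hand, each replacement multiplies $\det Y$ by at least

$$1+\frac{\nu_\Phi(Y)}{2m}\ge\frac{\sqrt B}{4m}\ge eB^{1/4}.$$

Hence $B^{N/4}\le B^{4m^2}$, that is, $N\le16m^2$. □

## 5 Oracle complexity and lower bounds

**Theorem 5.1** *Under A1 and A2, the method of Section 2 solves (P) with $O(m^3\ln(m/\epsilon))$ oracle calls. It uses $\mathrm{poly}(m,\ln(1/\epsilon))$ exact arithmetic operations, comparisons and square roots. If it reports infeasibility, then the maps returned by the oracle already form an infeasible system (1.1).*

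**Proof.** A returned point has been confirmed by the oracle. If $\Gamma_0\ne\emptyset$, then Lemma 4.4 and Theorem 3.2 show that infeasibility is never reported.

Steps 0 and 1 make at most $1+m(m-1)^2$ calls. In Step 2, $B$ takes $O(\ln m)$ values, with at most $16m^2+1$ calls for each. Step 3 makes $O(m^3\ln(m/\epsilon))$ calls. Apart from the volumetric method, the work consists of polynomially many matrix products, factorizations and orthogonalizations.

For the last claim, note that all the answers remain valid under A2 when $\mathcal F$ is replaced by the set of returned maps. The same run is therefore a correct run for that subfamily. □

**Remark.** The condition $\nu_\Phi(Y)\ge\nu(Y)/2$ cannot be omitted from A2. Without it, an oracle could answer every call with $\Phi(Y)=aY_{11}e_2e_2^T$ for a large enough $a$. Every finite family of these maps is feasible, so the number of calls would have no bound in terms of $m$ and $\epsilon$.

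For separation oracles we can determine the dependence on the data. The next theorem matches Theorem 3.2 up to a constant factor.

**Theorem 5.2** *Let $K\ge36$ and $\epsilon\le(4m)^{-8}$. Consider a deterministic method that knows $m,K,\epsilon$ and sees $\mathcal F$ only through an arbitrary separation oracle for $\Gamma_\epsilon$. Suppose it finds a point of $\Gamma_\epsilon$ for every family of $m-1$ maps $Y\mapsto X_j^TYX_j$ with $\nu(I)\le K$ and $\Gamma_0\ne\emptyset$. Then its worst-case number of calls is at least*
$$\frac{m^3-m}{72}\log_2\frac K\epsilon .$$

**Proof.** *The instances.* Put $g=\sqrt{K/\epsilon}/6$ and $D=\operatorname{diag}(g^{-1},\dots,g^{-m})$. A *candidate* is a unit upper triangular matrix $L$ in which each $L_{jl}$, $j<l$, is an integer multiple of $3g^{j-l}$ in $[0,1/(2m)]$. Since $g/(6m)\ge(K/\epsilon)^{1/4}$, the number $N$ of candidates satisfies

$$N\ge\prod_{j<l}\Big(\frac g{6m}\Big)^{l-j}\ge(K/\epsilon)^{(m^3-m)/24}. \tag{5.1}$$

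Let $O_j$ be the rotation of the plane spanned by $e_j,e_{j+1}$ through the angle $\phi=\arcsin\sqrt\epsilon$. For a candidate $L$ put

$$R=DL,\qquad X_j=R^{-1}O_jR\quad(1\le j<m),\qquad Y_L=R^TR.$$

Then $X_j^TY_LX_j=Y_L$. Since $\|L-I\|_2\le1/2$, we have $\|X_j\|_2\le3(1+g\sqrt\epsilon)\le\sqrt K$. So the instance is admissible. Denote its cone $\Gamma_\epsilon$ by $\Gamma(L)$.

*Each cone is narrow.* Let $R^TWR\in\Gamma(L)$, scaled so that $\operatorname{tr}W=m$. The matrix $(1+\epsilon)W-O_j^TWO_j$ is positive semidefinite and has trace $m\epsilon$. Hence $\|W-O_j^TWO_j\|_F\le2m\epsilon$.

Conjugation by $O_j$ rotates each pair $(W_{jl},W_{j+1,l})$ with $l\ne j,j+1$ through the angle $\phi$. It rotates the traceless part of the $2\times2$ block on $j,j+1$ through $2\phi$. It follows that all off-diagonal entries of $W$, and all differences of consecutive diagonal entries, are at most $2m\sqrt\epsilon$ in absolute value. Thus

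$$\|W-I\|_2\le\eta:=4m^2\sqrt\epsilon. \tag{5.2}$$

*The cones are far apart.* Let $\chi(Y,Y')$ be the ratio of the largest to the least eigenvalue of $Y^{-1}Y'$. It is symmetric and satisfies $\chi(Y,Y'')\le\chi(Y,Y')\chi(Y',Y'')$.

For $L\ne L'$, choose a row $j$ in which they differ and the first column $l$ at which they differ in that row. The $(j,l)$ entry of $DL'L^{-1}D^{-1}$ is $g^{l-j}(L'_{jl}-L_{jl})$, which has absolute value at least 3. This matrix has determinant 1, so $\chi(Y_L,Y_{L'})\ge9$.

*The adversary.* We maintain a set of candidates consistent with all answers so far. A query $\hat Y\not\succ0$ is answered by $-vv^T$, where $v\ne0$ and $v^T\hat Yv\le0$. This loses no candidate.

For $\hat Y\succ0$, change coordinates so that $\hat Y=I$. At most one candidate has $\chi(I,Y_L)<3$, and we discard it. For each other candidate, scale $Y_L$ to have largest eigenvalue 1. Its traceless part then has Frobenius norm at least $1/3$. By (5.2), every point of $\Gamma(L)$ is a positive multiple of some $Y_L+\Delta$ with $\|\Delta\|_2\le\eta$.

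Let $A$ be a standard Gaussian element of the space of traceless symmetric matrices. Then $A\bullet Y_L\le-1/12$ with probability at least $2/5$. By Markov's inequality, $\|A\|_F>3m$ with probability at most $1/9$. When $\|A\|_F\le3m$, we have $|A\bullet\Delta|\le3m^{3/2}\eta<1/12$. So with probability at least $1/4$,

$$\Gamma(L)\subset\{Y:A\bullet Y<0=A\bullet I\}.$$

Some single $A$ therefore has this property for at least a quarter of the remaining candidates. The adversary answers with that $A$.

As long as two candidates remain, each call leaves at least one eighth of them. The same argument shows that no point lies in all their cones, so the method cannot yet stop. It therefore makes at least $\log_8N$ calls, and (5.1) completes the proof. □

**Remark.** For $L=I$, (5.2) shows that every point of $\Gamma_\epsilon$ has condition number at least $\frac12(K/(36\epsilon))^{m-1}$. So the exponent in Lemma 3.1 is sharp up to a constant factor, and the radius $\rho$ of [19] is exponentially small even for $K=36$.

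The last result of this section shows that (P) contains general convex feasibility with known inner and outer radii. It also limits how far Theorem 5.1 can be improved.

**Proposition 5.3** *Let $m=2p+1$, $0<\rho\le1$ and $\epsilon=(\rho/(24p))^2$. Suppose a method solves (P) under A1 and A2 with at most $N$ calls. Then $N+1$ separation calls suffice to find a point of any convex set $\mathcal K\subset\mathbb R^{p\times p}$ that lies in the unit ball and contains a ball of radius $\rho$.*

*Consequently, for odd $m$ and $\epsilon\le(4m)^{-8}$, every deterministic method for (P) under A1 and A2 needs $\Omega(m^2\ln(1/\epsilon))$ calls.*

**Proof.** For $Y\in\mathcal S^m$, let $U$ be its leading block of order $2p$, let $H$ be the upper right $p\times p$ block of $U$, and let $y=Y_{mm}$. Let $\Pi_1$ and $\Pi_2$ project onto the first and second groups of $p$ coordinates. Let $H_0$ be the center of the ball in $\mathcal K$, and put $t=\rho/(16p)$.

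The family $\mathcal F$ consists of $Y\mapsto y\Pi_1$, $Y\mapsto y\Pi_2$ and all maps

$$\Phi_{A,c}(Y)=\frac{4\operatorname{tr}U+A\bullet H}{8p+tc}\,e_me_m^T,\qquad\|A\|_F=1,\quad A\bullet H_0+\rho/2\le c\le1 .$$

For $Y\succeq0$ we have $|A\bullet H|\le\frac12\operatorname{tr}U$. So the maps $\Phi_{A,c}$ are positive, and their violations at any $Y\succ0$ differ by less than a factor of two. The set $\Gamma_0$ contains $\operatorname{diag}(U,1)$, where $U$ has diagonal blocks $(1+t^2)I$ and $H=tH_0$.

Given a query $Y$, scale it so that $y=1$ and submit $H/t$ to the oracle of $\mathcal K$. If it is not in $\mathcal K$, we receive a cut $A$, which we normalize. Since $H_0+\rho A\in\mathcal K$, the choice $c=\min\{1,A\bullet H/t\}-\rho/2$ gives $\Phi_{A,c}\in\mathcal F$.

Suppose that this map and the first two all had violation at most $1+\epsilon$. Then

$$8p(1-\epsilon)+t(c+\rho/2)\le4\operatorname{tr}U+A\bullet H\le8p+tc+9p\epsilon .$$

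This gives $\epsilon\ge\rho^2/(544p^2)$, which is false. The most violated of the three maps is therefore a valid answer under A2. The method's output lies in $\Gamma_\epsilon$, so submitting it as one more query produces a point of $\mathcal K$.

Deterministic methods need at least $p^2\lfloor\log_2(1/(p\rho))\rfloor$ separation calls for such sets $\mathcal K$, by the classical adversary that bisects a cube coordinate by coordinate [17]. Substituting $\rho=24p\sqrt\epsilon$ gives the last assertion. □

## 6 A strongly polynomial version for finite systems

Now let $\mathcal F=\{\Phi_1,\dots,\Phi_k\}$ be given by its coefficients. In this section an *operation* is an addition, subtraction, multiplication, division or comparison. Square roots and rounding are not available as primitives. One linear system replaces Steps 0–2.

**Lemma 6.1** *Let $\Psi=\frac1{2k}\sum_i\Phi_i$. If $\Gamma_0\ne\emptyset$, then $Y-\Psi(Y)=I$ has a unique solution, and it is positive definite. Every positive definite solution satisfies $\nu(Y)\le2k$.*

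**Proof.** If $\Gamma_0\ne\emptyset$, then $\Psi$ has spectral radius at most $1/2$ by F2. The unique solution is then $\sum_{j\ge0}\Psi^j(I)\succeq I$. For any solution $Y\succ0$ we have $\Phi_i(Y)\preceq2k\Psi(Y)\preceq2kY$. □

**Theorem 6.2** *For $k$ positive maps with arbitrary real coefficients, (P) can be solved deterministically with $\mathrm{poly}(k,m,\ln(1/\epsilon))$ operations. For rational data, all intermediate numbers have length polynomial in the input length.*

**Proof.** We may assume that $\epsilon$ is a power of two. Solve the equation of Lemma 6.1, and report infeasibility unless it has a unique solution that is positive definite. Factor the solution as $LDL^T$, with $L$ unit lower triangular and $D=\operatorname{diag}(d)$. After changing coordinates by $L$, we have $\nu(D)\le2k$.

*Reduction to short numbers.* Consider the maps

$$\tilde\Phi_i(W)=D^{-1/2}\Phi_i(D^{1/2}WD^{1/2})D^{-1/2},$$

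and denote their cones by $\tilde\Gamma_\eta$. Let $E_{ab}$ be the symmetric 0–1 matrix supported on $(a,b)$ and $(b,a)$. The coefficients of $\tilde\Phi_i$ are

$$f=\tilde\Phi_i(E_{ab})_{jl}=\Phi_i(E_{ab})_{jl}\sqrt{\frac{d_ad_b}{d_jd_l}} . \tag{6.1}$$

They satisfy $|f|\le2k$, because $-I\preceq E_{ab}\preceq I$. The sign and the square of $f$ can be computed with $O(1)$ operations. Bisection therefore finds $\hat f$, the truncation of $f$ toward zero to a multiple of $2^{-\ell}$, with $O(\ell+\ln k)$ operations.

Put $\kappa=\kappa(2k,\epsilon/4)$ and $\Omega=\Omega(2k,\epsilon/4)$. Take the least $\ell$ with $3m^3\kappa2^{-\ell}\le\epsilon/8$, so that $\ell=O(m\ln(mk/\epsilon))$. Let $\hat\Phi_i$ be the linear map with coefficients $\hat f$. For $W\in\Omega$ we have $\|\hat\Phi_i(W)-\tilde\Phi_i(W)\|_2\le\epsilon/8$ and $W\succeq I$. Hence the convex set

$$\hat\Gamma=\{W\in\Omega:\hat\Phi_i(W)\preceq(1+3\epsilon/8)W,\ i=1,\dots,k\}$$

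satisfies $\tilde\Gamma_{\epsilon/4}\cap\Omega\subset\hat\Gamma\subset\tilde\Gamma_{\epsilon/2}$. If $\Gamma_0\ne\emptyset$, then $\hat\Gamma$ contains a ball of radius $\epsilon/40$, by the proof of Theorem 3.2.

The description of $\hat\Gamma$ has $\mathrm{poly}(k,m,\ln(1/\epsilon))$ bits, and Gaussian elimination separates over it in polynomial time. The ellipsoid method [13, Chapter 3] therefore finds a rational $W\in\hat\Gamma$, or excludes such a ball, in $\mathrm{poly}(k,m,\ln(1/\epsilon))$ bit operations. Our operations can simulate these. In the second case we report infeasibility.

*Return to the original coordinates.* It remains to approximate $D^{1/2}WD^{1/2}$ without square roots. Assign to the coefficient (6.1) the *parity vector* $e_a+e_b+e_j+e_l\in\mathbb F_2^m$. Let $V$ be the span of the parity vectors of all coefficients with $\hat f\ne0$.

For $s\in V^\perp$ and $S=\operatorname{diag}((-1)^{s_j})$, we have $\hat\Phi_i(SWS)=S\hat\Phi_i(W)S$. Thus $SWS\in\hat\Gamma$. Averaging over $s\in V^\perp$ sets $W_{ab}$ to zero when $e_a+e_b\notin V$ and leaves the other entries unchanged. We may therefore set these entries to zero and remain in $\hat\Gamma$.

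For each remaining entry, linear algebra over $\mathbb F_2$ expresses $e_a+e_b$ as the sum of the parity vectors of coefficients $f_1,\dots,f_q$, where $q\le m$ and $|f_j|\ge2^{-\ell}$. In the quotient $\sqrt{d_ad_b}/(f_1\cdots f_q)$, every $d_j$ has an integer exponent. So this quotient can be computed exactly with $O(m)$ multiplications and divisions.

Since $2^{-\ell}\le|f_j|\le2k$, polynomially many further bisection steps determine $f_1\cdots f_q$, and hence $\sqrt{d_ad_b}$, to relative error $\epsilon/(30m\kappa)$. We obtain a symmetric matrix $D^{1/2}(W+\Delta)D^{1/2}$ with $\|\Delta\|_2\le\epsilon/10$. By F3 and F1 it lies in $\Gamma_\epsilon$. Finally we undo the change of coordinates by $L$.

For rational data, Gaussian elimination keeps lengths polynomial [13, Section 1.4]. The other computations that involve the data are a fixed number of matrix products for each coefficient, products of $O(m)$ factors, and comparisons with short dyadic numbers. These also keep lengths polynomial. □

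We finish with the motivating problem of [19]. The bound depends only on the eigenvalues of the individual matrices, so it is unchanged by a change of state coordinates.

**Corollary 6.3** *Let $X_1,\dots,X_k\in\mathbb R^{m\times m}$, $\lambda\in\mathbb R$ and $\delta>0$ be given. Let $r$ be the largest spectral radius of the matrices $Z_i=X_i-\lambda I/2$, which need not be known. With $\mathrm{poly}(k,m,\ln(2+r/\delta))$ operations one can either report correctly that (1.2) is infeasible, or find $Y\succeq I$ with*
$$X_i^TY+YX_i\preceq(\lambda+\delta)Y\qquad(i=1,\dots,k).$$

**Proof.** Start from $h=1/(2m\delta)$ and halve $h$ until all the matrices $C_i=(I+hZ_i)(I-hZ_i)^{-1}$ exist and have trace at least $m-1/4$. This test is passed once $hr\le1/(9m)$, because every eigenvalue of $C_i$ is then within $1/(4m)$ of 1. Put $\epsilon=h\delta$. Then

$$2m\le1/\epsilon\le\max\{2m,\,18mr/\delta\}.$$

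The inequality $C_i^TYC_i\preceq Y$ is equivalent to $Z_i^TY+YZ_i\preceq0$. Apply Theorem 6.2 to the maps $Y\mapsto C_i^TYC_i$. A report of infeasibility is then correct for (1.2).

Otherwise we obtain a matrix $Y$. For the analysis, choose coordinates in which $Y=I$. Then $\|C_i\|_2^2\le1+\epsilon$, and

$$\|C_i-I\|_F^2\le m(1+\epsilon)-2(m-\tfrac14)+m\le1 .$$

Thus $U=hZ_i=(C_i-I)(C_i+I)^{-1}$ has $\|U\|_2\le1$. Expanding $(I+U)^T(I+U)\preceq(1+\epsilon)(I-U)^T(I-U)$ gives

$$(2+\epsilon)(U+U^T)\preceq\epsilon(I+U^TU)\preceq2\epsilon I.$$

Hence $Z_i+Z_i^T\preceq\delta I$, which is the required inequality. In the original coordinates, multiplying $Y$ by $\operatorname{tr}Y^{-1}$ ensures $Y\succeq I$. □

## Conclusions

Semidefinite systems of Lyapunov type can be solved to relative slack $\epsilon$ with no assumption on the size or conditioning of their solutions. Nearly most violated inequalities give $O(m^3\ln(m/\epsilon))$ oracle calls for any bounded family, and finite families admit a strongly polynomial algorithm. With arbitrary cuts, deterministic methods cannot avoid a logarithmic dependence on the data.

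Three questions remain open. Under A2, our upper and lower bounds differ by a factor of $m$. The probes (2.1) are very ill-conditioned, and we have not analyzed the oracle method in finite precision. Finally, our results do not decide exact feasibility, which is the case $\epsilon=0$.
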